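# The Limits of Penalized Least Squares in High Dimensional Partially Linear Additive Models

Claude

*Autonomous unpublished manuscript*

We determine how well the smoother function in a high dimensional partially linear additive model can be estimated by least squares with an arbitrary penalty. The penalty need not be convex, continuous or separable, but it may not depend on the responses or on the covariate of that function. We assume Gaussian errors and a sparsity $s$ that grows polynomially, with $s\log p$ polynomially smaller than $n\le p$. We consider fits whose target component lies in a fixed Sobolev ball and whose in-sample prediction error is of order at most $r$, where $r$ ranges from the usual prediction rate up to a small negative power of $n$. Their best worst-case squared error, in probability, is of order
$$n^{-2\alpha/(2\alpha+1)}+\frac{s\log p}{n}+(nr^2)^{-2(\gamma+\nu)}.$$
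Here $\alpha\ge\gamma\ge1$ are the integer smoothness indices of the two functions, and $\nu$ is the smoothness of the dependence between their covariates. The sparse term is a cost of penalization, since debiasing removes it when $s\log p\le\sqrt n$. The lower bound also holds for posterior draws, under the same restrictions. If the other two components are estimated at their usual rates, it survives any data-driven choice among $\exp(n^c)$ penalties, for some $c>0$.

*AMS 2000 subject classifications:* Primary 62C20, 62G08; secondary 62J07, 62F15.
*Keywords:* High dimension; lower bound; partially linear additive model; regularization bias; undersmoothing.

## 1. Introduction

Suppose that we have $n$ independent observations from

$$Y=X^T\beta_0+f_0(Z)+g_0(U)+\varepsilon. \tag{1.1}$$

The vector $\beta_0\in\mathbb R^p$ has at most $s$ nonzero entries, and $f_0$ and $g_0$ have Sobolev smoothness $\alpha\ge\gamma$. A standard way to fit (1.1) is to minimize

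$$F(\beta,f,g)=\|Y-X\beta-f(Z)-g(U)\|_n^2+\mathrm{Pen}(\beta,f,g). \tag{1.2}$$

Yu, Levine and Cheng (2019), building on Müller and van de Geer (2015) and van de Geer and Muro (2015), use an $\ell_1$ penalty and two Sobolev penalties, with $f$ and $g$ confined to Sobolev balls. Their bound for the squared error of $\widehat f$ is

$$n^{-2\alpha/(2\alpha+1)}+\frac{s\log p}{n}. \tag{1.3}$$

It requires their Assumption A.5, under which the map $f\mapsto\mathbb E(f(Z)\mid U)$ produces $\gamma$ derivatives.

They also state (1.3), with $\log(p/s)$, as a lower bound for all estimators. We do not use that statement. At least for bounds in probability, general estimators do not need the second term: debiasing removes it when $s\log p\le\sqrt n$ (Proposition 2.6; compare Gregory, Mammen and Wahl, 2021). One may therefore hope that a better penalty improves (1.3), or dispenses with Assumption A.5.

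Our first result settles this for every penalty that does not use the $Y_i$ or the $Z_i$. Let $\mathbb E(f(Z)\mid U)$ have $\nu\in[0,\gamma]$ derivatives. Consider fits with $\widehat f$ in a fixed Sobolev ball and in-sample prediction error $O(r)$, where $r$ decays polynomially and is at least the usual prediction rate. In the setting of Section 2, their best worst-case rate is

$$\|\widehat f-f_0\|^2\asymp n^{-2\alpha/(2\alpha+1)}+\frac{s\log p}{n}+(nr^2)^{-2(\gamma+\nu)}. \tag{1.4}$$

The two nuisance components thus behave differently. Undersmoothing, which increases $r$, reduces the cost of $g_0$ at an exact exchange rate. It leaves the cost of $\beta_0$ unchanged, so no such fit improves on (1.3). For example, with $\alpha=2$ and $s\log p=\sqrt n$, these fits cannot beat $n^{-1/2}$, although $n^{-4/5}$ is attainable.

At the usual prediction rate, the last term in (1.4) can be replaced by $n^{-2(\gamma+\nu)/(2\gamma+1)}$. This is of no larger order than the first term exactly when

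$$\nu\ge\frac{\alpha-\gamma}{2\alpha+1}. \tag{1.5}$$

On our class of designs, then, Assumption A.5 can be weakened to less than half a derivative, and no penalty weakens it further.

Our second result concerns tuning. For a scalar target, one tuning parameter can carry a whole debiased estimate, so no lower bound could survive arbitrary tuning. For a function the situation is different. We show that a fit which estimates $\beta_0$ and $g_0$ at their usual rates beats (1.4) only with exponentially small probability. Hence even an oracle choice among $\exp(n^c)$ penalties does not help. In two regimes our exponent is the metric entropy of the Sobolev ball. There, tuning starts to help only when the list of penalties is, on the logarithmic scale, long enough to enumerate the possible answers.

The bias behind these results is well known for particular procedures. Rice (1986) found it for partial splines, and Hahn et al. (2018) call it regularization-induced confounding; see also Linero (2024). Wahl (2014) gives upper bounds for one component in the presence of a complex nuisance. The closest general results are of two kinds.

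- Robins and Ritov (1997), Bickel and Ritov (2003) and Ritov et al. (2014) exhibit failures of Bayesian and plug-in estimators of scalar functionals. Derumigny and Schmidt-Hieber (2023) prove that estimators with small variance must be biased. Our use of an undetectable nuisance follows these papers. Their bounds do not give (1.4), because a joint fit sees the design and might remove its bias in the one direction that matters.
- Lower bounds over classes of penalties are known in linear regression, for coordinate-separable penalties (Zhang, Wainwright and Jordan, 2017) and for convex ones (Bellec, 2018; Celentano and Montanari, 2022; Tan, Yang and Rush, 2026). They concern the overall error and use the structure of the penalty.

Our argument needs no such structure. Any penalty defines a convex function of the response, through a Legendre transform. We show that this function is nearly flat in every direction $f(Z)$. The dependence between $Z$ and the other covariates then enters (1.2) as a linear tilt in $f$, which the penalty cannot cancel. The familiar step of adding two optimality inequalities turns this into a contradiction.

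**Notations.** For vectors, $\|\cdot\|$ and $\|\cdot\|_1$ are the Euclidean and $\ell_1$ norms, $\langle v,w\rangle_n=v^Tw/n$, and $\|v\|_n^2=\langle v,v\rangle_n$. For functions on $[0,1]$, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to Lebesgue measure. We set
$$J_m^2(f)=\|f\|^2+\|f^{(m)}\|^2,\qquad \|f\|_{[k]}^2=\|f\|^2+k^{-2}\|f'\|^2,$$
and write $J_m(\cdot,\cdot)$ for the inner product of $J_m$. In sample expressions, $X$ is the design matrix, $X_j$ is its $j$th column, and $f(Z)=(f(Z_i))_{i\le n}$. Constants $c,C$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the quantities $\alpha,\gamma,\nu,\epsilon_0,C_0,A$ introduced below. Throughout, $n$ is sufficiently large in terms of these quantities.

## 2. Main Results

### 2.1. Lower Bounds for Arbitrary Penalties

Fix integers $\alpha\ge\gamma\ge1$ and numbers $\nu\in[0,\gamma]$, $\epsilon_0\in(0,1/2]$ and $C_0\ge2$. We assume
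$$p\ge n,\qquad s\ge n^{\epsilon_0},\qquad s\log p\le n^{1-\epsilon_0},$$
so that $\log(p/s)\asymp\log p$. The error $\varepsilon$ is standard normal and independent of the covariates. The parameters satisfy
$$\|\beta_0\|_0\le s,\quad\|\beta_0\|\le1,\quad\textstyle\int f_0=0,\quad J_\alpha(f_0)\le1,\quad J_\gamma(g_0)\le1.$$
Let $\mathcal P_\nu$ be the set of all such laws whose design meets the following conditions.

**Assumption D.1.** *For unit vectors $v$, the sub-Gaussian norm of $v^TX$ is at most $C_0$. Also $\mathbb E\,\mathrm{Cov}(X\mid Z,U)\succeq I/C_0$.*

**Assumption D.2.** *The pair $(Z,U)$ has a density on $[0,1]^2$ with values in $[1/2,3/2]$.*

**Assumption D.3.** *The $L_2$ projection of each $X_j$ on the additive functions of $(Z,U)$ is $f_{X_j}(Z)+g_{X_j}(U)$, with $\int f_{X_j}=0$, $J_\alpha(f_{X_j})\le C_0$ and $J_\gamma(g_{X_j})\le C_0$.*

**Assumption D.4.** *Write $f_P(U)=\mathbb E(f(Z)\mid U)$. For every $f\in L_2$ with $\int f=0$ and every $K\ge1$, some function $v$ satisfies*
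$$\|f_P-v\|+K^{-\gamma}J_\gamma(v)\le C_0K^{-\nu}\|f\|.$$

Assumptions D.1–D.3 are somewhat stronger forms of the design conditions of Yu, Levine and Cheng (2019). Assumption D.4 says that $f_P$ has $\nu$ derivatives in the interpolation sense. It is automatic for $\nu=0$. For $\nu=\gamma$ it reads $J_\gamma(f_P)\le C_0\|f\|$, which is their Assumption A.5.

The rates that appear below are
$$\rho=n^{-\frac{\alpha}{2\alpha+1}},\qquad\mu=n^{-\frac{\gamma}{2\gamma+1}},\qquad\delta=\sqrt{\frac{s\log p}{n}},\qquad\omega=n^{-\frac{\gamma+\nu}{2\gamma+1}},$$
$$b(r)=\rho+\delta+(nr^2)^{-(\gamma+\nu)}.$$
Note that $b(\mu+\delta)\asymp\rho+\delta+\omega$. We also put $k_\alpha=n\rho^2$ and $k_\gamma=n\mu^2$.

A *penalty* is a function with values in $(-\infty,\infty]$ on triples $(\beta,f,g)$, where $f,g$ are continuous and $\int f=0$. It may depend on all the constants above. It may also depend, in a jointly Borel way, on $W=(X_i,U_i)_{i\le n}$ and on an independent random seed. A *penalized fit* is an estimator $(\widehat\beta,\widehat f,\widehat g)$ at which (1.2) is finite and within $\rho^2$ of its infimum. Its prediction error is
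$$\mathrm{PE}=\|X(\widehat\beta-\beta_0)+(\widehat f-f_0)(Z)+(\widehat g-g_0)(U)\|_n.$$

A *mixture* $\overline{\mathbb P}$ draws a law at random from a finite subset of $\mathcal P_\nu$ and then draws the sample. In both theorems the mixture is chosen before the penalty.

**Theorem 2.1.** *For every $A\ge1$ there is $c>0$ with the following property. If $\mu+\delta\le r\le n^{-\epsilon_0/4}$, there is a mixture under which every penalized fit satisfies*
$$\overline{\mathbb P}\Big(\mathrm{PE}\le Ar,\ \ J_\alpha(\widehat f)\le A,\ \ \|\widehat f-f_0\|\le c\,b(r)\Big)\le n^{-c}.$$

For the result on tuning, let $\mathcal S(A,\eta)$ be the event that
$$\|X(\widehat\beta-\beta_0)\|_n\le A(\delta+\omega),\qquad\|\widehat g-g_0\|+\mu J_\gamma(\widehat g)\le A(\mu+\delta),$$
$$J_\alpha(\widehat f)\le A,\qquad\|\widehat f-f_0\|\le\eta.$$
Define
$$H(\eta)=\begin{cases}\eta^{-1/\alpha},&\omega\ge\delta,\\ \min(\eta^{-1},\sqrt s)^{1/\alpha},&\omega<\delta.\end{cases}$$

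**Theorem 2.2.** *For every $A\ge1$ there is $c>0$ with the following property. If $\rho\le\eta\le c(\delta+\omega)$, there is a mixture under which every penalized fit satisfies*
$$\overline{\mathbb P}\big(\mathcal S(A,\eta)\big)\le e^{-cH(\eta)}.$$

In this range $H(\eta)\ge n^{\epsilon_0/(2\alpha)}$. If the range is empty, then $\delta+\omega\lesssim\rho$, and the classical bound (A.8) gives an exponentially small probability for all estimators.

**Corollary 2.3.** *(i) If an estimator is selected from $N$ penalized fits by any rule, even one that knows the true law, both theorems hold with their right sides multiplied by $N$.*

*(ii) Both theorems hold for a draw from the posterior in model (1.1), under any proper prior on the triples $(\beta,f,g)$ above. The prior may depend on $W$, but not on the $Y_i$ or the $Z_i$.*

### 2.2. Optimal Estimators

A convex penalty of the form used by Yu, Levine and Cheng (2019) attains the bound of Theorem 2.1.

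**Theorem 2.4.** *Let $k_\gamma\le K\le\rho^{-1/\gamma}$ and $b=\rho+\delta+K^{-\gamma-\nu}$. Let $\lambda=C\sqrt{\log p/n}$ with $C$ large enough, and minimize (1.2) with*
$$\mathrm{Pen}=\lambda\|\beta\|_1+b^2J_\alpha^2(f)+K^{-2\gamma}J_\gamma^2(g).$$
*Then, with probability tending to one uniformly over $\mathcal P_\nu$,*
$$\|\widehat f-f_0\|\lesssim b,\qquad J_\alpha(\widehat f)\lesssim1,$$
$$\|\widehat\beta-\beta_0\|+s^{-1/2}\|\widehat\beta-\beta_0\|_1+\|X(\widehat\beta-\beta_0)\|_n\lesssim\delta,$$
$$\mathrm{PE}+\|\widehat g-g_0\|+K^{-\gamma}J_\gamma(\widehat g)\lesssim\sqrt{K/n}+\delta.$$

The choice $K=\min(nr^2,\rho^{-1/\gamma})$ gives $\mathrm{PE}\lesssim r$ and $b\asymp b(r)$. Together with Theorem 2.1, this proves (1.4). The choice $K=k_\gamma$ gives the event $\mathcal S(A,\eta)$ with $\eta\asymp\rho+\delta+\omega$.

**Proposition 2.5.** *Suppose that $\nu=0$ or $\delta\ge\mu$, and let $\rho\le\eta\le\delta+\omega$. For a constant $A$, there is a list of at most $\exp(A\eta^{-1/\alpha})$ penalties with the following property. For each law in $\mathcal P_\nu$, one of their fits satisfies $\mathcal S(A,\eta)$ with probability tending to one, uniformly in the law.*

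So the exponent in Theorem 2.2 has the best possible order in two cases: when $\nu=0$ and $\delta\le\mu$, and when $\delta\ge\mu$ and $s\ge\eta^{-2}$.

Finally, the lower bounds describe the method and not the statistical problem. The next result is a routine application of debiasing (Zhang and Zhang, 2014; Javanmard and Montanari, 2014). We include it so that the comparison is made on the same class of laws.

**Proposition 2.6.** *If $s\log p\le\sqrt n$, there is an estimator $\widetilde f$ with $J_\alpha(\widetilde f)\le1$ and $\|\widetilde f-f_0\|=O_P(\rho)$, uniformly over $\mathcal P_0$.*

**Remark.** The lower bounds do not cover fits that nearly interpolate the data. Penalties that use the $Y_i$ or the $Z_i$ are covered only through Corollary 2.3(i).

# APPENDIX

Section A.1 proves the lower bounds and Section A.2 the upper bounds. Section A.3 collects the standard inequalities that both use.

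## A.1. Proofs for Section 2.1

### *A.1.1. The mixture*

Fix a nonzero $B\in C_c^\infty(0,1)$ with $\int B=0$ and $\|B^{(j)}\|_\infty\le1/2$ for $0\le j\le\alpha$. Put $c_B=\|B\|^2$ and $\vartheta=c_B^2/100$. For $\sigma\in\{\pm1\}^M$ let
$$B_\sigma(z)=\sum_{l=1}^M\sigma_lB(Mz-l+1).$$
Then $J_m(B_\sigma)\le M^m$ for $m\le\alpha$, and $\langle B_\sigma,B_{\sigma'}\rangle=c_B\,\sigma^T\sigma'/M$.

Let $X\sim N(0,I_p)$, and let $U$ be uniform and independent of $X$. We draw the nuisance in one of two ways. Each specifies an amplitude $a$, a number $\kappa\le1$ and a centered variable $\chi$ with $|\chi|\le1$.

**(S)** Draw a uniformly random $s$-subset $S\subset\{1,\dots,p\}$, and let $x_S=s^{-1/2}\sum_{j\in S}X_j$. With $c_0=\epsilon_0/1000$, set
$$a=c_0\delta,\quad\beta_0=as^{-1/2}1_S,\quad g_0=0,\quad\chi=\sin x_S,\quad\kappa=1.$$

**(R)** For $r\ge\mu$ and a large constant $C_1$, let $M=\lceil C_1nr^2\rceil$, and draw $\sigma\in\{\pm1\}^M$ uniformly. Set
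$$a=M^{-\gamma},\quad\beta_0=0,\quad g_0=aB_\sigma,\quad\chi=B_\sigma(U),\quad\kappa=M^{-\nu}.$$

Given $\tau\in[\rho,a]$, let $k=\lfloor\min(\tau^{-1},\sqrt s)^{1/\alpha}\rfloor$ in (S) and $k=\lfloor\tau^{-1/\alpha}\rfloor$ in (R). In both cases $n^c\le k\le k_\alpha$. Draw $\xi\in\{\pm1\}^k$ uniformly, and set

$$\phi=B_\xi,\qquad f_0=-\tau\phi,\qquad p(z\mid X,U)=1+\kappa\chi\,\phi(z). \tag{A.1}$$

Every resulting law lies in $\mathcal P_\nu$.

- In (S), $Z$ and $U$ are independent and uniform, and $\mathbb E(X\mid Z,U)=(\mathrm e s)^{-1/2}1_S\,\phi(Z)$. Hence $\mathbb E\,\mathrm{Cov}(X\mid Z,U)\succeq I/2$ and $J_\alpha(f_{X_j})\le k^\alpha/\sqrt s\le1$.
- In (R), $X$ is independent of $(Z,U)$, and $f_P=\kappa\langle f,\phi\rangle B_\sigma$. Assumption D.4 holds with $v=0$ if $K\le M$, and with $v=f_P$ if $K>M$.

From now on $\chi$ and $x_S$ denote vectors of sample values. Write
$$m_0=X\beta_0+g_0(U),\qquad y=m_0+\varepsilon.$$
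By Bernstein's inequality, outside an event of probability $Ce^{-cn}$,

$$\|m_0\|_n\le2a,\qquad c_Ba/2\le\langle m_0,\chi\rangle_n\le a. \tag{A.2}$$

For a function $e$ with $\int e=0$, (A.1) gives

$$e(Z)=\kappa\langle e,\phi\rangle\chi+\bar e, \tag{A.3}$$

where the entries of $\bar e$ are independent and centered given $(W,\beta_0,g_0,\phi)$.

### *A.1.2. Two lemmas*

The first lemma says that a short vector computed without $Z$ cannot align with $\chi$.

**Lemma A.1.** *Fix $A'\ge1$, and take $C_1$ large enough in terms of $A'$. Let $r\le n^{-\epsilon_0/4}$. Let $y'$ be $y+a\chi$ or $y-a\chi$, and let $v$ be a function of $(W,y')$ with $\|v\|_n\le A'r$. Then, with constants that may depend on $A'$, the probability that $|\langle v,\chi\rangle_n|>\vartheta a$ is at most*

*(i) $3e^{-na^2}+Me^{-cn/M}$ in (R);*

*(ii) $n^{-c}$ in (S);*

*(iii) $e^{-cs\log p}$ in (S) when $r=\delta$.*

***Proof.*** (i) Let $B_l\in\mathbb R^n$ be the $l$th bump evaluated at the $U_i$. These vectors are orthogonal. Outside probability $Me^{-cn/M}$, all of them satisfy $\|B_l\|^2\le n/M$. Then
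$$\sum_l\langle v,B_l\rangle_n^2\le\|v\|_n^2/M\le A'^2/(C_1n).$$

Here $y'=a'\chi+\varepsilon$ with $a'\in\{0,2a\}$. Given $(W,y')$, the signs $\sigma_l$ are independent with means $\bar\sigma_l=\tanh(a'B_l^Ty')$. Since $na^2\le M$, the projection of $y'$ on the span of the $B_l$ has squared length $O(M)$ outside probability $e^{-M}$. Therefore $\sum_l\bar\sigma_l^2\le Cna^2$.

The conditional mean of $\langle v,\chi\rangle_n=\sum_l\sigma_l\langle v,B_l\rangle_n$ is thus at most $CA'a/\sqrt{C_1}\le\vartheta a/2$ in absolute value. By Hoeffding's inequality, a further deviation of $\vartheta a/2$ has probability at most $2e^{-na^2}$ when $C_1$ is large.

(ii) List $S$ in random order as $j_1,\dots,j_s$. We have $y'=G(x_S)+\varepsilon$, where $G(x)=a(x\pm\sin x)$ is $2a$-Lipschitz. Let $\mathcal G_l$ be generated by $W$, $y'$ and all the indices except $j_l$. Let $\pi^l$ be the law of $j_l$ given $\mathcal G_l$. For each of the $p-s+1$ possible values $j$,
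$$\log(\pi_j^l/\pi_{j_l}^l)=\varepsilon^T\Delta_{lj}-\|\Delta_{lj}\|^2/2,$$
where $\Delta_{lj}$ is the change in $G(x_S)$ when $j$ replaces $j_l$.

Outside probability $C/n$, we have $\max_j\|X_j\|_n\le2$ and $|\varepsilon^T\Delta_{lj}|\le3\sqrt{\log p}\,\|\Delta_{lj}\|$ for all $l,j$. Then $\|\Delta_{lj}\|\le8c_0\sqrt{\log p}$, and every log ratio is at most $56c_0\log p$ in absolute value. So for every $l$,

$$\max_j\pi_j^l\le1/N_0,\qquad N_0=\lfloor n^{1-\epsilon_0/8}/2\rfloor. \tag{A.4}$$

Let $\zeta=\exp(-1/(2s))$, and let $\Xi$ be the matrix with entries $\sqrt s\,(\exp(\mathrm iX_{ij}/\sqrt s)-\zeta)$. These entries are independent, centered and bounded in modulus by $|X_{ij}|+1$. Apply Fact A.5(c) to the real and imaginary parts, with a union bound over sets $T$ of $N_0$ columns. Outside probability $C/n$,

$$\max_{|T|=N_0}\|\Xi_T\|_{\rm op}^2\lesssim n+N_0\log p. \tag{A.5}$$

Now take imaginary parts in the identity
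$$\prod_{l\le s}z_l-\zeta^s=\sum_{l\le s}\zeta^{s-l}(z_l-\zeta)\prod_{l'<l}z_{l'},\qquad z_l=\exp(\mathrm iX_{ij_l}/\sqrt s).$$
This gives
$$|\langle v,\chi\rangle_n|\le s^{-1/2}\sum_l|\langle w_l,\Xi_{j_l}\rangle_n|,$$
where $w_l\in\mathbb C^n$ is $\mathcal G_l$-measurable and its entries have the same moduli as those of $v$.

The event that (A.4) holds for $l$ and that (A.5) holds is $\mathcal G_l$-measurable. On it,
$$\mathbb E\big(|\langle w_l,\Xi_{j_l}\rangle_n|^2\mid\mathcal G_l\big)\le\frac1{N_0}\max_{|T|=N_0}\sum_{j\in T}|\langle w_l,\Xi_j\rangle_n|^2\lesssim r^2\Big(\frac1{N_0}+\frac{\log p}n\Big).$$
Hence the expectation of $|\langle v,\chi\rangle_n|$ on the intersection of these events is $O(rn^{\epsilon_0/16}\delta)$. Markov's inequality proves (ii).

(iii) Let $t=\vartheta c_0/A'$, and let $P_*$ be the conditional probability of $\{\langle v,\chi\rangle_n>\vartheta a\}$ given $(W,y')$. The other sign is handled in the same way. Let $S'$ be a conditionally independent copy of $S$, with corresponding vector $\chi'$.

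The conditional mean of $\chi\,1\{\langle v,\chi\rangle_n>\vartheta a\}$ has $\|\cdot\|_n$-norm at least $tP_*$. Squaring this mean by means of the copy gives
$$t^2P_*^2\le t^2P_*^2/2+\mathbb P\big(\langle\chi,\chi'\rangle_n>t^2/2\mid W,y'\big).$$
So it suffices to bound $\mathbb P(\langle\chi,\chi'\rangle_n>t^2/2)$.

For fixed $S$ and $S'$, the mean of $\langle\chi,\chi'\rangle_n$ is $\mathrm e^{-1}\sinh(|S\cap S'|/s)\le|S\cap S'|/s$. By Hoeffding's inequality and a union bound over $p^{2s}$ pairs, all deviations from these means are at most $t^2/4$, outside probability $e^{-cn}$. With $\ell=\lceil t^2s/4\rceil$, it remains to bound
$$\mathbb P(|S\cap S'|\ge\ell)\le2^s\,\mathbb P(j_1,\dots,j_\ell\in S').$$

Let $\mathbb P_0$ be the law obtained by dropping $X_{j_1},\dots,X_{j_\ell}$ from $x_S$ when generating $y'$, while keeping the kernel that generates $S'$ from $(W,y')$. Under $\mathbb P_0$, the last event has probability at most $(s/(p-s))^\ell\le(2p^{-\epsilon_0})^\ell$. Since $G$ is $2a$-Lipschitz,
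$$\mathbb E_0(d\mathbb P/d\mathbb P_0)^2\le(1-8a^2\ell/s)^{-n/2}\le p^{8c_0^2\ell}.$$
The Cauchy–Schwarz inequality now gives the bound $2^s(2p^{8c_0^2-\epsilon_0})^{\ell/2}\le e^{-cs\log p}$. □

The second lemma treats the centered part of (A.3), uniformly over
$$\mathcal E=\{e:\textstyle\int e=0,\ \|e\|\le2\tau,\ J_\alpha(e)\le2A\}.$$
The Lipschitz property alone would give a bound of order $r\tau$, which is too large for our purpose.

**Lemma A.2.** *Let $\rho\le\tau\le r\le n^{-\epsilon_0/4}$. Let $V$ be a fixed convex function on $\mathbb R^n$ that is $Cr$-Lipschitz for $\|\cdot\|_n$. Let $y=m_0+\varepsilon$ with $m_0$ fixed. Let the $Z_i$ be independent of each other and of $\varepsilon$, with densities at most $3/2$, and put $\bar e=e(Z)-\mathbb Ee(Z)$. Then for every constant $L$,*
$$\mathbb P\Big(\sup_{e\in\mathcal E}V(y+L\bar e)-V(y)>\tau^2\Big)\le n^{-c}.$$

***Proof.*** *Step 1: reduction to finitely many directions.* By (A.15), $\|e'\|\lesssim\tau^{1-1/\alpha}$ on $\mathcal E$. Expand $e$ in Haar functions, scaled to take the values $\pm1$ on their supports. By Poincaré's inequality, the part at level $l$ has norm at most
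$$t_l=C\tau\min(1,2^{-l}\tau^{-1/\alpha}).$$
Since $\tau\ge\rho$,

$$2^lt_l^2\lesssim\tau^{2-1/\alpha}\le\min(\tau,n\tau^4). \tag{A.6}$$

The levels with $2^l>n^4$ contribute $O(n^{-2})$ in supremum norm.

At each remaining level, sort the coefficients by decreasing modulus. For $j=1,2,4,\dots,2^l$, those with rank in $[j,2j)$ are bounded by $h_{lj}=t_l\sqrt{2^l/j}$. Define an *atom of class $(l,j)$* to be a sum of $j$ distinct Haar functions of level $l$ with coefficients $\pm h_{lj}$. Each block of ranks is a convex combination of atoms of its class.

There are $Q=O(\log^2n)$ classes, and class $(l,j)$ has at most $(2n^4)^j$ atoms. By convexity,
$$\sup_{e\in\mathcal E}V(y+L\bar e)\le\max_{w\text{ atom}}V(y+LQ\bar w)+O(n^{-2}).$$

*Step 2: concentration in $Z$.* Condition on $\varepsilon$. Apply Fact A.5(a) to each atom of class $(l,j)$, with $x=7j\log n$. Outside probability $1/n$, every atom satisfies
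$$V(y+LQ\bar w)-\mathbb E_ZV(y+LQ\bar w)\lesssim rQh_{lj}\sqrt{j\log n/n}\lesssim rQ\tau^2\sqrt{\log n}=o(\tau^2),$$
where we used (A.6).

*Step 3: the conditional means.* Fix a class. Let $\zeta_i$ be independent symmetric variables that equal $\pm2LQh_{lj}$ with total probability $\min(1,\tfrac32j2^{-l})$, and equal zero otherwise. An atom of this class has modulus $h_{lj}$ on a set of length $j2^{-l}$ and vanishes elsewhere. By symmetrization, $LQ\bar w_i$ is dominated by $\zeta_i$ in the convex order. So every atom of the class satisfies
$$\mathbb E_ZV(y+LQ\bar w)-V(y)\le D:=\mathbb E_\zeta V(y+\zeta)-V(y),$$
and $D\ge0$ by Jensen's inequality.

We have $\mathbb E\zeta_1^2\lesssim Q^2\tau^2$, and $|\zeta_1|\le1$ by (A.6). The $\chi^2$ divergence of the law of $\varepsilon_1+\zeta_1$ from $N(0,1)$ equals
$$\mathbb E\cosh(\zeta_1\zeta_2)-1\le(\mathbb E\zeta_1^2)^2.$$
By Fact A.5(b), we can couple $\varepsilon+\zeta$ with a standard normal vector at expected $\|\cdot\|_n$-distance $O(Q^2\tau^2)$. Hence $\mathbb ED\lesssim rQ^2\tau^2$. By Markov's inequality, $D\le\tau^2/2$ for all classes outside probability $O(rQ^3)$. □

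### *A.1.3. Comparing two samples*

Condition on the seed. Given $(W,\varepsilon,\beta_0,g_0)$, draw two independent copies $(\phi_t,Z^t)$, $t=1,2$, of $(\phi,Z)$. Put $f_t=-\tau\phi_t$ and $Y^t=y+f_t(Z^t)$. The two samples have the same penalty. Let $F_t$ be their criteria and $\widehat\theta_t=(\widehat\beta_t,\widehat f_t,\widehat g_t)$ their fits. Then

$$F_1(\widehat\theta_2)-F_1(\widehat\theta_1)+F_2(\widehat\theta_1)-F_2(\widehat\theta_2)\ge-2\rho^2. \tag{A.7}$$

Call a fit *successful* if the event of the theorem under consideration occurs. By Jensen's inequality, the square of the success probability is at most the probability that both fits succeed. We will show that, outside a small event, two successes contradict (A.7).

We first record the classical bound, which covers the case where $\rho$ dominates: there is a mixture under which every estimator satisfies

$$\overline{\mathbb P}(\|\widehat f-f_0\|\le c\rho)\le e^{-k_\alpha/32}. \tag{A.8}$$

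To see this, take independent covariates, zero nuisance, and $f_0=k^{-\alpha}B_\xi/4$ with $k=\lceil k_\alpha\rceil$. For small $c$, the sign vectors $\xi$ compatible with a given $\widehat f$ lie in a Hamming ball of radius $k/4$. Under pure noise, the event therefore has probability at most $e^{-k/8}$. The likelihood ratio has second moment at most $e^{k/16}$, and the Cauchy–Schwarz inequality gives (A.8).

We return to the two samples. For $\theta=(\beta,f,g)$ write $m=X\beta+g(U)$. Each proof will specify a compact convex set $\mathcal M\subset\mathbb R^n$ that depends only on $W$. Define
$$\mathcal L=\{\theta:m\in\mathcal M,\ \|f\|\le\tau,\ J_\alpha(f)\le A,\ \mathrm{Pen}(\theta)<\infty\},$$
$$V(x)=\sup_{\theta\in\mathcal L}\{2\langle x,m\rangle_n-\|m\|_n^2-\mathrm{Pen}(\theta)\}.$$

The function $V$ is finite everywhere or nowhere, and it is finite if a penalized fit lies in $\mathcal L$. When it is not finite, we replace it by zero. It is convex and depends only on $W$. Its subgradients for $\langle\cdot,\cdot\rangle_n$ lie in $2\mathcal M$. We take measurable selections, completing the probability space if needed.

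For $\theta\in\mathcal L$, let $\Gamma(\theta)\ge0$ be the amount by which $\theta$ misses the supremum defining $V(y)$. By the definition of $V$, for every $x\in\mathbb R^n$,

$$2\langle m,x\rangle_n\le\Gamma(\theta)+V(y+x)-V(y). \tag{A.9}$$

By (A.15), $\|e\|_{[k_\alpha]}\lesssim\|e\|+\rho$ on $\mathcal E$. Lemma A.4 and Hoeffding's inequality show that, outside probability $Ce^{-ck}$, (A.2) holds together with

$$\|e(Z^t)\|_n\lesssim\|e\|+\rho,\qquad|\langle\varepsilon,e(Z^t)\rangle_n|\lesssim\tau^2,\qquad\|\phi_1-\phi_2\|^2\ge c_B, \tag{A.10}$$

for all $e\in\mathcal E$ and $t=1,2$. We work on this event.

For $\theta\in\mathcal L$ we have $f_t-f\in\mathcal E$. Expanding the square in (1.2) gives

$$F_t(\theta)=\|y\|_n^2-V(y)+\Gamma(\theta)+2\langle m_0-m,(f_t-f)(Z^t)\rangle_n+O(\tau^2). \tag{A.11}$$

### *A.1.4. Proof of Theorem 2.1*

***Proof.*** Use (S) if $\delta\ge(nr^2)^{-\gamma-\nu}$, and (R) otherwise. In both cases $a\le r$. Let $\tau=c_1\kappa a$, with $c_1$ a small constant. If $\tau<\rho$, then $b(r)\lesssim\rho$ and (A.8) proves the theorem. Otherwise $\tau\asymp b(r)$, and we choose $c$ so that $c\,b(r)\le c_B\tau/4$.

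Let $\mathcal M=\{m:\|m\|_n\le A'r\}$. By (A.2) and (A.10), successful fits lie in $\mathcal L$ for a constant $A'$ that does not depend on $C_1$ or $c_1$. Fix $C_1$ as in Lemma A.1. All the events discarded below have total probability at most $n^{-c}$.

Apply Lemma A.1 to half of a subgradient of $V$ at $y\pm a\chi$. This gives $V(y\pm a\chi)-V(y)\le2\vartheta a^2$. By convexity,
$$V(y+x\chi)-V(y)\le2\vartheta a|x|\qquad\text{for }|x|\le a.$$

For $e\in\mathcal E$ we have $|\langle e,\phi_t\rangle|\le\tau$. By (A.3), the point $y+e(Z^t)/\vartheta$ is the midpoint of $y+2\kappa\langle e,\phi_t\rangle\chi/\vartheta$ and $y+2\bar e/\vartheta$. The last display applies to the first of these when $c_1\le\vartheta/2$. Lemma A.2 applies to the second, conditionally on $(W,\beta_0,g_0,\phi_t)$. Hence
$$V\big(y+e(Z^t)/\vartheta\big)-V(y)\le2\kappa a\tau+\tau^2\qquad(e\in\mathcal E).$$

The set $\mathcal E$ is symmetric, so (A.9) yields
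$$2|\langle m,e(Z^t)\rangle_n|\le\vartheta\,\Gamma(\theta)+2\vartheta\kappa a\tau+\tau^2\qquad(\theta\in\mathcal L,\ e\in\mathcal E).$$

The true nuisance, in contrast, does align with $e(Z^t)$. Put $q=\kappa\langle m_0,\chi\rangle_n$, so that $c_B\kappa a/2\le q\le\kappa a$. Lemma A.3 gives $\sup_{\mathcal E}|\langle m_0,\bar e\rangle_n|\lesssim a\rho\tau\sqrt{\log n}=o(\tau^2)$. Therefore
$$\langle m_0,e(Z^t)\rangle_n=q\langle e,\phi_t\rangle+o(\tau^2).$$

Insert these two estimates in (A.11) and take $c_1$ small. For all $\theta\in\mathcal L$,

$$\Big|F_t(\theta)-\|y\|_n^2+V(y)-\Gamma(\theta)-2q\langle f_t-f,\phi_t\rangle\Big|\le\vartheta\,\Gamma(\theta)+3\vartheta\kappa a\tau. \tag{A.12}$$

We also have $\rho^2\le\vartheta\kappa a\tau$.

Suppose that both fits succeed. Comparing $\widehat\theta_t$ in (A.12) with points of $\mathcal L$ along which $\Gamma\to0$ gives $\Gamma(\widehat\theta_t)\le5\kappa a\tau$. Then (A.7) and (A.12) imply
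$$0\le34\,\vartheta\kappa a\tau+2q\langle\widehat f_1-\widehat f_2,\phi_1-\phi_2\rangle.$$

Each $\widehat f_t$ is within $c_B\tau/4$ of $-\tau\phi_t$, and $c_B\le\|\phi_1-\phi_2\|^2\le1$. So the inner product is at most $-c_B\tau/2$. It follows that $c_B^2/2\le34\vartheta$, which contradicts the choice of $\vartheta$. □

### *A.1.5. Proof of Theorem 2.2*

***Proof.*** Let $b=\max(\delta,\omega)$. Use (R) with $r=\mu$ if $\omega\ge\delta$, and (S) otherwise. In both cases $\kappa a\asymp b$. Set $\tau=C_2\eta$. We will take $C_2$ large and then $c$ small, so that $\tau/b$ is small. The implied constants below depend on neither choice. Let
$$\mathcal M=\{v+d(U):\|v\|_n\le A'b,\ \ \|d(U)\|_n+\|d\|_{[k_\gamma]}\le A'\mu\}.$$

Besides (A.2) and (A.10), we discard events of total probability $Ce^{-ck_\alpha}$. Since $k\asymp H(\eta)$ and $k\le k_\alpha$, this is enough.

A successful fit has $\|\widehat g\|_{[k_\gamma]}\lesssim\mu+\delta$, by (A.15). Take $d=\mu\widehat g/(\mu+\delta)$ and use Lemma A.4. This shows that the fit lies in $\mathcal L$, for a constant $A'$ that does not depend on $C_1$. Likewise $m_0\in\mathcal M$.

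Apply Lemma A.3 with $x=k_\alpha$, in the tensor product of the spaces normed by $\|\cdot\|_{[k_\gamma]}$ and $\|\cdot\|_{[k_\alpha]}$. Uniformly over the functions $d$ above and $e\in\mathcal E$,
$$|\langle d(U),\bar e\rangle_n|\lesssim\mu\tau\sqrt{k_\gamma k_\alpha}\,\rho\le\rho\tau,$$
because $\mu k_\gamma\le1$. In (S), Lemma A.3 also gives $|\langle d(U),\chi\rangle_n|\lesssim\rho$. In (R), we have $\kappa|\langle d(U),\chi\rangle_n|\lesssim\kappa\mu\le b$. With (A.3) and (A.10), both cases give

$$|\langle m,e(Z^t)\rangle_n|\lesssim b(\|e\|+\rho)\qquad(m\in\mathcal M,\ e\in\mathcal E). \tag{A.13}$$

Suppose that both fits succeed. By (A.11) and (A.13), $\Gamma(\widehat\theta_t)\lesssim b\tau$.

Write half of a subgradient of $V$ at $y+a\chi$ as $v+d(U)$. In (R), apply Lemma A.1(i) to the whole vector. In (S), apply Lemma A.1(iii) to $v$. The exceptional probabilities are $O(e^{-ck_\alpha})$, because $na^2\ge k_\alpha$ and, in (R), $n/M\gtrsim n^{2/3}$. We obtain
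$$V(y+a\chi)-V(y)\le2\vartheta a^2+Ca\rho.$$
By (A.9), the fitted nuisance satisfies $\langle\widehat m_t,\chi\rangle_n\le\vartheta a+C\tau\le c_Ba/4$. So $D_t=m_0-\widehat m_t$ satisfies $\langle D_t,\chi\rangle_n\ge c_Ba/4$.

Let $t'=3-t$. From (A.11), (A.13) and $\rho\le\eta$,
$$F_{t'}(\widehat\theta_t)-F_t(\widehat\theta_t)=2\langle D_t,(f_{t'}-f_t)(Z^{t'})\rangle_n+O(b\eta+\tau^2).$$

The vector $D_t$ is independent of $Z^{t'}$ given $(W,\varepsilon,\beta_0,g_0,\phi_1,\phi_2)$. Also $\|D_t\|_n\le1$ and $\|f_1-f_2\|_\infty\le\tau$. By Hoeffding's inequality, the inner product equals
$$\kappa\langle D_t,\chi\rangle_n\langle f_{t'}-f_t,\phi_{t'}\rangle+O(\rho\tau).$$
Here $\langle f_{t'}-f_t,\phi_{t'}\rangle=-\tau\|\phi_1-\phi_2\|^2/2\le-c_B\tau/2$.

Summing over $t$ and using (A.7) gives $b\tau\lesssim b\eta+\tau^2$. This is false when $C_2$ is large and $c$ is small. □

### *A.1.6. Proof of Corollary 2.3*

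***Proof.*** Part (i) is a union bound, since the mixture does not depend on the penalty.

For (ii) we use the Poisson form of the Gumbel-max construction (Maddison, Tarlow and Minka, 2014). Let $\theta_1,\theta_2,\dots$ be independent draws from the prior. Let $T_1<T_2<\cdots$ be the points of an independent unit-rate Poisson process. Define
$$\mathrm{Pen}(\theta)=\tfrac2n\min\{\log T_j:\theta_j=\theta\},\qquad\min\emptyset=\infty.$$

Let $R(\theta)$ be the residual sum of squares. The pairs $(T_je^{R(\theta_j)/2},\theta_j)$ form a Poisson process whose intensity is $dt$ times the unnormalized posterior. The mark of its first point therefore has the posterior law. That mark also minimizes (1.2), so it is a penalized fit. □

## A.2. Proofs for Section 2.2

### *A.2.1. Proof of Theorem 2.4*

***Proof.*** Each statement below holds with probability tending to one, uniformly over $\mathcal P_\nu$.

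*Step 1: the additive smoother.* Identify $w=(f,g)$, where $\int f=0$, with $f(Z)+g(U)$. Put
$$\Pi(w,\widetilde w)=b^2J_\alpha(f,\widetilde f)+K^{-2\gamma}J_\gamma(g,\widetilde g),\qquad|w|^2=\|f\|^2+\|g\|^2+\Pi(w,w).$$
Write $|f|=|(f,0)|$ and $|g|=|(0,g)|$. By (A.15), $\|f\|_{[k_\alpha]}\lesssim|f|$ and $\|g\|_{[K]}\lesssim|g|$, so point evaluations have norm $O(\sqrt K)$.

Lemma A.3, applied in the tensor product space, gives
$$|\langle w,\widetilde w\rangle_n-\mathbb Ew\widetilde w|\le\epsilon_n|w||\widetilde w|,\qquad\epsilon_n=CK\sqrt{\log n/n}.$$
Here $\epsilon_n\to0$ because $K\le1/\rho$. By Assumption D.2, the form $Q=\langle\cdot,\cdot\rangle_n+\Pi$ satisfies $Q(w,w)\asymp|w|^2$.

For $v\in\mathbb R^n$, define $Tv$ by $Q(Tv,w)=\langle v,w\rangle_n$ for all $w$. Then $|Tv|\lesssim\|v\|_n$. Let $w_0=(f_0,g_0)$, $h=\widehat\beta-\beta_0$ and $w_*=(f_*,g_*)=w_0-Tw_0$. We have

$$(\widehat f,\widehat g)-w_0=-w_*+T\varepsilon-TXh. \tag{A.14}$$

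*Step 2: bias.* The identity $Q(w_*,w)=\Pi(w_0,w)$ gives $|w_*|\lesssim b+K^{-\gamma}$. Let $v$ approximate $(f_*)_P$ as in Assumption D.4, and take $w=(f_*,-v)$. Then $|w|\lesssim|f_*|$, and
$$\langle w_*,w\rangle_n+b^2J_\alpha^2(f_*)=b^2J_\alpha(f_0,f_*)-K^{-2\gamma}J_\gamma(g_0-g_*,v).$$

The variable $f_*-(f_*)_P$ is orthogonal to all functions of $U$, and its second moment is at least $\|f_*\|^2/2$. So the left side is at least
$$|f_*|^2/2-C(K^{-\nu}+\epsilon_n)|w_*||f_*|.$$
The right side is at most $C\{b+(b+K^{-\gamma})K^{-\nu}\}|f_*|$. Since $K^{-\gamma}\epsilon_n\lesssim\rho$, we conclude that $|f_*|\lesssim b$.

*Step 3: noise.* Lemma A.4 gives $|T\varepsilon|\lesssim\sqrt{K/n}$. Define the matrix $0\preceq R\preceq I$ by
$$\langle x,Rx\rangle_n=\min_g\{\|x-g(U)\|_n^2+K^{-2\gamma}J_\gamma^2(g)\}.$$
The first component $f_\varepsilon$ of $T\varepsilon$ satisfies
$$|f_\varepsilon|^2\lesssim\langle f_\varepsilon,Rf_\varepsilon\rangle_n+b^2J_\alpha^2(f_\varepsilon)=\langle R\varepsilon,f_\varepsilon\rangle_n\lesssim\rho|f_\varepsilon|.$$
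The last step is Lemma A.4, applied to $R\varepsilon$. Thus $|f_\varepsilon|\lesssim\rho$.

*Step 4: a restricted eigenvalue bound.* Let $\Omega$ be the matrix of the map $x\mapsto x-Tx$ on $\mathbb R^n$. Then $0\preceq\Omega\preceq I$, and
$$\langle x,\Omega x\rangle_n=\min_w\{\|x-w\|_n^2+\Pi(w,w)\}.$$
So $\widehat\beta$ is the Lasso for the response $\Omega^{1/2}Y$ and the design $\Omega^{1/2}X$.

Bernstein's inequality and a net give $\|Xx\|_n\lesssim\|x\|$ for all $s$-sparse $x$. Splitting a general $x$ into sorted blocks of size $s$ gives $\|Xx\|_n\lesssim\|x\|+\|x\|_1/\sqrt s$.

Let $\|x\|=1$ and $\|x\|_1\le C\sqrt s$. By Assumption D.1, the variable $\xi=X^Tx-\mathbb E(X^Tx\mid Z,U)$ has second moment bounded below and fourth moment bounded above. Hence, for every function $w$ of $(Z,U)$,
$$\mathbb E|X^Tx-w|\ge\mathbb E|\xi|/2\ge c.$$

By symmetrization and contraction, the empirical and true means of $|X^Tx-w|$ differ by $O_P(\delta+\sqrt{K/n})$, uniformly over such $x$ and over $|w|\le C$. Taking $w=TXx$ gives $\|\Omega^{1/2}Xx\|_n\ge c/2$.

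*Step 5: the linear part.* We split $\Omega^{1/2}(\varepsilon+w_0)=v_1+v_2$ so that
$$\max_j|\langle\Omega^{1/2}X_j,v_1\rangle_n|\le\lambda/4,\qquad\|v_2\|_n\lesssim\delta.$$
The noise goes into $v_1$, by the Gaussian tail bound.

If $\delta>\mu$, put $v_2=\Omega^{1/2}w_0$. Its squared norm is at most $\Pi(w_0,w_0)\lesssim\delta^2$.

If $\delta\le\mu$, put $v_2=0$. Then $|w_*|\lesssim\mu$. With $w_j=(f_{X_j},g_{X_j})$, Assumption D.3 and Lemma A.3 give, for all $j$,
$$|\langle X_j,\Omega w_0\rangle_n|\le|\Pi(w_0-w_*,w_j)|+|\langle X_j-w_j,w_*\rangle_n|\lesssim\mu^2+\mu\sqrt{K\log p/n}.$$
This is $O(\sqrt{\log p/n})$, because $\mu\le n^{-1/3}$ and $K\le\sqrt n$.

The basic inequality for the Lasso now reads
$$\|\Omega^{1/2}Xh\|_n^2+\lambda\|h\|_1\le4\|v_2\|_n^2+4\lambda\sqrt s\,\|h\|.$$
If $\|h\|>\delta$, it implies $\|h\|_1\lesssim\sqrt s\|h\|$, and Step 4 gives $\|h\|\lesssim\delta$. So in every case $\|h\|+\|h\|_1/\sqrt s+\|Xh\|_n\lesssim\delta$.

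Inserting these bounds in (A.14) gives $|\widehat f-f_0|\lesssim b$ and $|\widehat g-g_0|\lesssim\sqrt{K/n}+\delta$. The remaining claims follow from these two. □

### *A.2.2. Proof of Proposition 2.5*

***Proof.*** If $\delta<\mu$, then $\omega=\mu$, and we may enlarge $s$ until $\delta\asymp\mu$. So assume $\delta\gtrsim\mu$. The set $\{\int f=0,\ J_\alpha(f)\le1\}$ contains an $\eta$-net of size $\exp(C\eta^{-1/\alpha})$ (Birman and Solomjak, 1967). For each net point $f^\circ$, use the penalty $\lambda\|\beta\|_1+\mu^2J_\gamma^2(g)$ with the constraint $f=f^\circ$.

Take $f^\circ$ nearest to $f_0$. Lemma A.4 gives $\|(f_0-f^\circ)(Z)\|_n\lesssim\eta\lesssim\delta$. Repeat the preceding proof with $K=k_\gamma$, without the $f$ component, and with $v_2=R^{1/2}(g_0+f_0-f^\circ)$. It gives $\|Xh\|_n+|\widehat g-g_0|\lesssim\delta$. □

### *A.2.3. Proof of Proposition 2.6*

***Proof.*** Compute $\widehat\beta$ on half of the sample as in Theorem 2.4. With probability tending to one, $\|\widehat\beta-\beta_0\|_1^2\lesssim s\delta^2\le1/\log p$. Condition on such a first half. Empirical quantities now refer to the second half.

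Let $\varphi_l(z)=\sqrt2\cos(\pi lz)$ for $1\le l\le k=\lceil k_\alpha\rceil$. The $L_1$ bound in Step 4 holds for all directions, so $\|x\|\lesssim\mathbb E|X^Tx+f+g|$. With Assumption D.2, it follows that for centered $f$,
$$\textstyle\int|f|\lesssim\mathbb E|f+g|\lesssim\mathbb E|X^Tx+f+g|.$$
By the Hahn–Banach theorem, there are uniformly bounded functions $\zeta_l(X,Z,U)$ with $\mathbb E\,\zeta_l(X^Tx+f+g)=\langle f,\varphi_l\rangle$.

Let $v_l$ minimize the observable quantity
$$\frac{\|v\|_n^2}{n}+\frac{\max_j\langle v,X_j\rangle_n^2}{\log p}+\sup_{f,g}\big(\langle v,f+g\rangle_n-\langle f,\varphi_l\rangle\big)^2,$$
where the supremum is over the two unit Sobolev balls, with $f$ centered. At the sample values of $\zeta_l$, this quantity has mean $O(1/n)$, by Lemma A.3. So $\langle v_l,Y-X\widehat\beta\rangle_n$ estimates $\langle f_0,\varphi_l\rangle$ with mean squared error $O(1/n)$.

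Let $\widetilde f$ be a centered function in the unit ball whose first $k$ cosine coefficients are closest to these estimates. For $e=\widetilde f-f_0$, (A.15) gives
$$\|e\|\le O_P(\rho)+\|e'\|/(\pi k)\le O_P(\rho)+C\|e\|^{1-1/\alpha}/k.$$
Hence $\|e\|=O_P(\rho)$. □

## A.3. Results from empirical process theory

For $k\ge1$ and integers $m\ge1$, the Sobolev interpolation inequalities give

$$\|e\|_\infty^2\le2k\|e\|_{[k]}^2,\qquad\|e'\|\lesssim\|e\|^{1-1/m}J_m(e)^{1/m},\qquad\|e\|_{[k]}\lesssim\|e\|+k^{-m}J_m(e). \tag{A.15}$$

In particular, point evaluation is represented for $\|\cdot\|_{[k]}$ by an element of norm at most $\sqrt{2k}$. We apply the next lemma to these representers and to their tensor products.

**Lemma A.3.** *Let $V_i$ be independent centered elements of a separable Hilbert space, and let $\|V_i\|$ have sub-Gaussian norm at most $c_i$. For $x\ge1$, with probability at least $1-e^{-x}$,*
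$$\Big\|\sum_iV_i\Big\|\le C\Big(x\sum_ic_i^2\Big)^{1/2}.$$

***Proof.*** The mean of the norm is at most $(\sum_i\mathbb E\|V_i\|^2)^{1/2}$. Its Doob martingale has increments bounded by $\|V_i\|+\mathbb E\|V_i\|$, so they are conditionally sub-Gaussian. Azuma's argument completes the proof. □

**Lemma A.4.** *Let $Z_i\in[0,1]$ be independent with densities at most $3/2$, and let $1\le k\le\sqrt n$. Given the covariates, let $\xi$ be a centered Gaussian vector with covariance at most $I$. With probability at least $1-Ce^{-ck}$, every $e$ satisfies*
$$\|e(Z)\|_n\lesssim\|e\|_{[k]},\qquad|\langle\xi,e(Z)\rangle_n|\lesssim\sqrt{k/n}\,\|e\|_{[k]}.$$

***Proof.*** Divide $[0,1]$ into $\lceil k\rceil$ equal intervals $I$. By Chernoff's bound, each contains $O(n/k)$ points with the stated probability. Summing the bound $\sup_Ie^2\le2|I|^{-1}\int_Ie^2+2|I|\int_I(e')^2$ proves the first claim.

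The supremum of $|\langle\xi,e(Z)\rangle_n|$ over $\|e\|_{[k]}\le1$ has second moment at most $2k/n$, by (A.15). Each term has variance $O(1/n)$, by the first claim. Gaussian concentration proves the second claim. □

**Fact A.5.** *(a) (Boucheron, Lugosi and Massart, 2013, Theorem 6.10.) A convex function of independent $[0,1]$-valued variables that is 1-Lipschitz for the Euclidean norm exceeds its mean by $\sqrt{2x}$ with probability at most $e^{-x}$.*

*(b) (Talagrand, 1996.) Every law $P$ on $\mathbb R$ satisfies $W_2^2(P,N(0,1))\le2\,\mathrm{KL}(P\|N(0,1))\le2\chi^2(P\|N(0,1))$, where $W_2$ is the quadratic Wasserstein distance.*

*(c) (Vershynin, 2018, Theorem 4.4.5.) An $n\times N$ matrix with independent centered entries of bounded sub-Gaussian norm has operator norm at most $C(\sqrt n+\sqrt N+\sqrt x)$ with probability at least $1-2e^{-x}$.*
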